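# Fundamental Limits of Online Load Balancing in Stochastic Shared-Cache Networks with Known Coverage Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $\Lambda$ shared caches when each user can reach a random set of caches and must be associated to one of them on arrival, before requests are made. The coverage sets are independent and follow a common known law, which is otherwise arbitrary, and the number of users is known. We construct a randomized online association whose average delivery time is within a factor $O(\log\log\Lambda)$ of the information-theoretic optimum. That optimum may see all coverage sets in advance and may use any coded placement. The constant is universal, provided that files are at least as numerous as users and that the total cache size is an integer multiple of the library. The core of the result is an $O(\log\log\Lambda)$ competitive ratio for the expected maximum load under every known i.i.d. law. This carries the doubly logarithmic power of choice from graphs to arbitrary hypergraphs. For each fixed cache fraction, we show that the factor is optimal in the worst case and cannot be replaced by an additive term of the same order.

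## I. Introduction

Coded caching [2] turns storage near the receivers into multicasting opportunities. In a large network, many users draw on the same cache, and the number of users that one transmission can serve depends on how they are spread over the caches.

### A. Shared caches with random association

The optimal delay for a given association, under uncoded and association-agnostic placement, was found in [3]; see also [4]. Malik, Serbetci, Parrinello and Elia [1] averaged this delay over a random association. They showed that imbalance can cost a factor $\Theta(\log\Lambda/\log\log\Lambda)$, and that a choice between two uniformly random caches lowers this cost to $\Theta(\log\log\Lambda)$. They also treated disjoint groups of neighboring caches and Zipf intensities.

These models stand in for real coverage, in which cells overlap, hot spots exist, and some users reach far more caches than others. The question behind them is how much delay is lost, in an arbitrary network, by associating users as they arrive.

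### B. Online load balancing

Joining the least loaded candidate is well understood for uniform choices [5], [6], for regular graphs [7], and for mildly biased choices [8]. For arbitrary coverage sets, one compares the maximum load with the best load achievable in hindsight. The optimal ratio is $\Theta(\log\Lambda)$ against an adversary [9]. It remains $\Omega(\sqrt{\log\Lambda})$ for random-order arrivals [10]; see [11] for that model and for unknown laws. When the law is known, randomized rounding [12] gives $O(\log\Lambda/\log\log\Lambda)$.

The closest work is by Bansal, Prabhu, Singla and Sundaram [13]. They obtain the ratio $O(\log\log\Lambda)$ when each user has two choices, given by a random edge of a known graph. They also show that the least-loaded rule can have a nearly logarithmic ratio on irregular graphs. For general coverage sets, we know of no earlier guarantee below a power of $\log\Lambda$.

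### C. Setting and problem statement

A server with $N\ge K$ files serves $K$ users over a broadcast link. Each of $\Lambda\ge4$ caches has the size of $\gamma N$ files, where $t=\gamma\Lambda\in\{1,\dots,\Lambda-1\}$.

*User-to-cache association:* User $i$ has a nonempty coverage set $A_i\subseteq[\Lambda]$. The sets are i.i.d. with law $\mu$. Each user is associated to one cache in its set, independently of the requests and of the file contents. An *online policy* knows $\mu$, $K$ and $\gamma$, may randomize, and decides irrevocably for user $i$ after seeing only $A_1,\dots,A_i$. An *offline association* sees all the sets first.

Let $v_u$ be the number of users at cache $u$, let $\mathbf V=[v_1,\dots,v_\Lambda]$, and let $l_1\ge\dots\ge l_\Lambda$ be the sorted loads.

*Delivery phase:* The users request distinct files. Each must decode without error from the broadcast and its own cache.

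### D. Metric of interest

The placement of [2] and the delivery of [3], [4] achieve the delay

$$T(\mathbf V)=\sum_{\lambda=1}^{\Lambda-t}l_\lambda\binom{\Lambda-\lambda}{t}\Big/\binom{\Lambda}{t}.\tag{1}$$

For an online policy $\phi$, put $\overline T_\phi=\mathbb E[T(\mathbf V)]$. The benchmark $\overline T^*$ is the infimum of the expected worst-case delay over all offline associations and all placement and delivery schemes. Its placement may be coded, and may even depend on the association.

### E. Our contribution

- Section II shows that $\overline T_\phi=O(\log\log\Lambda)\,\overline T^*$ is achievable for every $\mu$, $K$ and $\gamma$. It gives a matching worst-case converse for fixed $\gamma$.
- Section III constructs the policy.
- Section IV specializes to non-uniform intensities and corrects a claim of [1].

The results concern what is achievable. The policy is centralized, its constants are large, and we make no claim about its running time.

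### F. Notations

Logarithms have base 2, and $m=\lceil\log\Lambda\rceil$. We write $\|\mathbf V\|_k=l_1+\dots+l_k$. For a family $\omega$ of sets, $\omega[S]$ counts the members contained in $S$. By Hall's theorem,

$$d_B(\omega)=\max_{S\subseteq[\Lambda]}\big(\omega[S]-B|S|\big)$$

is the least number of users left out when each cache accepts at most $B$. Note that $d_{B+B'}(\omega+\omega')\le d_B(\omega)+d_{B'}(\omega')$.

## II. Main Results

### A. Performance under arbitrary coverage

**Theorem 1.** *There is a universal constant $C$ such that, for every $\Lambda$, $K$, $\gamma$ and known coverage law $\mu$ as in Section I-C, some online policy $\phi$ satisfies*

$$\overline T^*\le\overline T_\phi\le C\log\log\Lambda\cdot\overline T^*.$$

*Proof.* See Appendix A. ∎

Theorem 1 follows from a statement about loads alone. The case $k=1$ concerns the maximum load.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\Lambda\ge4$, every known $\mu$ and $K$, and every $k\in[\Lambda]$, some online policy satisfies*

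$$\mathbb E\|\mathbf V\|_k\le C\log\log\Lambda\cdot\mathbb E\Big[\min_{\text{offline}}\|\mathbf V\|_k\Big].$$

*Proof.* The policy is given in Section III and analyzed in Appendices B–F. ∎

### B. A matching converse

With uniform choices, arriving online costs only an additive $O(\log\log\Lambda)$ in maximum load [6]. For general laws the cost is multiplicative.

**Theorem 3.** *For all sufficiently large $\Lambda$ and every integer $1\le B\le\sqrt{\log\Lambda}$, there are $\mu$ and $K$ for which an offline association has $\mathbb E[l_1]\le6B$, while every online policy has $\mathbb E[l_1]\ge\frac1{10}B\log\log\Lambda$.*

*On these instances, every online policy, with any placement and delivery, has average delay $\Omega(\gamma\log\log\Lambda)\,\overline T^*$.*

*Proof.* See Appendix G. ∎

**Corollary 1.** *For fixed $\gamma$, the ratio of the optimal online delay to $\overline T^*$, maximized over known $\mu$ and $K$, scales as $\Theta(\log\log\Lambda)$.*

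### C. Relation to the state of the art

- The ratio obtained in [13] for pairs of caches holds for coverage sets of all sizes, and for each load measure $\|\cdot\|_k$.
- The uncoded placement of [2], which ignores $\mu$, suffices for Theorem 1. The comparison is nevertheless with all coded placements.
- Up to a factor $O(\log\log\Lambda)$, any deterioration caused by geography or skewed intensities is also suffered by a scheme that sees every user in advance.

## III. Cache Load Balancing under Arbitrary Coverage

The main difficulty is that one cache may be the last resort of very many users. They must normally stay away from it, yet be admitted when their other options are congested. We give such caches a large *height*. A user may access high caches only when the past arrivals around it contain sufficiently rare congestion.

Several ingredients are borrowed. Offline marginals guide online matching in [15]. A random first round that leaves small components goes back to Beck [14]. The halving analysis of greedy association follows [9], and the fingerprint argument follows [16]. The heights resemble the protective chains of [17].

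Throughout this section, $k\le\Lambda$ and $B$ are positive integers with

$$P\big(d_B(A_1,\dots,A_K)\le kB\big)\ge 3/4.\tag{2}$$

Appendix B reduces the problem to the case where $\Lambda$ is sufficiently large, $B<m$, and the number of arrivals is Poisson with mean $K$. We assume this from here on. By (2), $K\le2\Lambda m$. Set

$$Q=520B,\quad q=144Q+2,\quad\Delta=m^{10},\quad p=\tfrac14\Delta^{-15},\quad L_0=22Q+\lceil\log(2/p)\rceil.$$

Let $n_c=\Lambda\Delta^{-c}$, and let $J$ be the largest integer with $n_J\ge k$. Then $0\le J\le m$ and $n_J<\Delta k$.

### A. Short lists

**Lemma 1.** *Each user can independently draw a nonempty list $e\subseteq A_i$ of at most $m^4$ caches, by a rule depending only on $A_i$, so that the Poisson family $\omega$ of lists satisfies $\mathbb E\,d_Q(\omega)\le13km$.*

*Proof.* See Appendix C. ∎

Let $\nu$ be the intensity of $\omega$, and put $\nu[S]=\mathbb E\,\omega[S]$. For $0\le b\le J$ and $|S|\le n_b$, Lemma 1 gives

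$$\nu[S]\le Q|S|+13km\le m^2n_b.\tag{3}$$

### B. Heights

For $H\subseteq[\Lambda]$, an *$(r,H)$-block* consists of a nonempty set $S\subseteq[\Lambda]\setminus H$ and $r|S|$ users. Their lists must lie in $S\cup H$, and it must be possible to associate them within their lists so that each cache of $S$ gets exactly $r$.

A cache is *$(r,H)$-saturated* if it lies in $H$ or in the set $S$ of such a block. This property is preserved when users are added or $H$ is enlarged.

Given nested sets $[\Lambda]=H_0\supseteq\dots\supseteq H_J$, the *height* of a cache is $\eta(u)=\max\{c:u\in H_c\}$. The *base* of a user is the least height in its list. Its *anchor* is the first cache of that height in its list.

**Lemma 2.** *There are nested sets with $|H_c|\le n_c$ and the following properties.*

*(H1) If $0\le b\le\eta(u)=a<J$, then $\nu\{e:u\in e\subseteq H_b\}\le\Delta^{2(a+1-b)}$.*

*(H2) If $\eta(u)=a$, $a+2\le s\le J$, and $r$ is a positive integer, then $u$ is $(2rQ,H_s)$-saturated in $\omega$ with probability at most $\Delta^{-r(s-a-1)/2}$.*

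*(H3) Each user with list $e$ and base $b\le J-2$ can independently draw a first choice $u\in e\setminus H_{b+2}$ so that every pair $(b,u)$ is drawn at most $4Q$ times in expectation.*

*Proof.* See Appendix D. ∎

We call $(b,u)$ a *site*. A cache belongs to at most two sites. The users who draw a site after its first $L_0$ users are *overflow users*. The overflow users of one site, if there are any, form a *piece*.

### C. Ceilings

In a family of overflow users, a *$c$-witness* is either of the following:

- a single user of base at least $c-4$;
- the users of a $(q,H_s)$-block whose bases all lie in $[s-2w,s-w)$, where $w\in\{1,2,4,\dots\}$, $s\le J$ is a multiple of $w$, and $s+7w\ge c$.

The *sweep* of the family starts with each piece as an inactive cluster. For $c=0,\dots,J$, stage $c$ has two steps.

1. Activate the pieces of base $c$. Permanently deactivate every active cluster that contains no $c$-witness.
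2. If $c<J$, examine the caches of height $c$ in a fixed order. At each, merge all active clusters in which some user lists that cache.

The *ceiling* of a user is the last stage at which its cluster is active after step 1.

The sweep is monotone. If users are added, then by induction over the steps each old cluster lies in a new cluster, which is active whenever the old one is. In particular, ceilings can only rise.

### D. The policy

Each cache keeps separate counters for three rounds. An arriving user draws its list $e$, of base $b$. If $b\ge J-1$, it goes directly to round 3.

1. **Round 1.** The user draws its first choice and joins it, unless it is an overflow user.
2. **Round 2.** Sweep all overflow users seen so far, including this one, and let $c$ be its ceiling. If $c=J$, go to round 3. Otherwise $c\ge b+4$. Let $w$ be the power of two with $4w\le c-b<8w$, and put $s=w(\lfloor b/w\rfloor+2)$. The user joins a cache of $e\setminus H_s$ with the fewest round-2 users.
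3. **Round 3.** The user joins a cache of its original coverage set with the fewest round-3 users.

**Lemma 3.** *If every final cluster in the sweep of all overflow users has at most $m^4$ users, then no cache receives more than $8q(5\log m+1)$ users in round 2.*

**Lemma 4.** *The hypothesis of Lemma 3 holds with probability at least $1-\Lambda^{-3}$. The expected number of round-3 users is at most $\Delta^{14}k$.*

*Proofs.* See Appendices E and F. ∎

## IV. The Case of Non-Uniform Cache Population Intensities

Suppose each user draws $h$ candidates independently from a known intensity vector $\mathbf p$. Theorem 1 applies for every $\mathbf p$ and $h$.

One cannot in general replace $\overline T^*$ by the perfectly balanced delay $T_{min}=K(1-\gamma)/(1+t)$. Let $\mathbf p$ be Zipf with exponent $\alpha>1$, and put

$$r=\big\lceil(2h/(\alpha-1))^{1/(\alpha-1)}\big\rceil.$$

A draw falls outside the $r$ most likely caches with probability at most $r^{1-\alpha}/(\alpha-1)\le1/(2h)$. On average, at least half of the users are therefore confined to those caches. Every association has $\mathbb E[l_1]\ge K/(2r)$, and (4) below gives

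$$\overline T^*/T_{min}\ge\gamma\Lambda/(2r).$$

For fixed $\gamma$ and $h=\Theta(\log\Lambda)$, this is at least $\Lambda/\operatorname{polylog}\Lambda$. Hence the $O(\log\log\Lambda)$ deterioration stated in [1, Theorem 8] for $K=\Theta(\Lambda)$ does not hold when $\alpha>1$.

## V. Conclusions

With known i.i.d. coverage, associating users on arrival costs at most a factor $O(\log\log\Lambda)$ in average delay, whatever the geometry, the intensities and the number of choices. For fixed $\gamma$, this is the exact worst-case order. We leave open whether a simple distributed rule can achieve it.

## Appendix

We use two published inequalities.

*Talagrand's inequality* [18, Theorem 3.1.1]. Let $\mathcal A$ be an event in a finite product probability space. Let $f(x)$ be the minimum, over $y,y'\in\mathcal A$, of the number of indices $i$ with $x_i\notin\{y_i,y_i'\}$. Then $\mathbb E\,2^f\le P(\mathcal A)^{-2}$.

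*The BK inequality* [19], [20]. For a Poisson process on a finite set, the probability that increasing events are certified by pairwise disjoint families of points is at most the product of their probabilities.

We also use Mecke's formula, $\mathbb E\sum_{i\in\omega}F(e_i,\omega-i)=\sum_e\nu_e\,\mathbb E F(e,\omega)$.

### A. Proof of Theorem 1

Fix an association and a scheme of delay $T$. Let $Z$ be the contents of the $k$ most loaded caches, and put $U=\|\mathbf V\|_k$. Measure entropy in files.

The users of these caches may request any set $D$ of $U$ files, so $T\ge H(W_D\mid Z)$. Averaging over $D$ and applying Han's inequality gives

$$T\ge\frac UN H(W_1,\dots,W_N\mid Z)\ge(1-k\gamma)\|\mathbf V\|_k.\tag{4}$$

The coefficients in (1) are at most $1-\gamma$, and their sum is $(\Lambda-t)/(t+1)\le(1-\gamma)/\gamma$. Since $l_\lambda\le U/k$ for $\lambda>k$,

$$T(\mathbf V)\le(1-\gamma)\Big(1+\frac1{k\gamma}\Big)\|\mathbf V\|_k.\tag{5}$$

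Take $k=\max\{1,\lfloor1/(2\gamma)\rfloor\}$. Then $1-k\gamma\ge(1-\gamma)/2$ and $k\gamma\ge1/4$. The coefficients in (4) and (5) differ by a factor of at most 10, so Theorem 2 implies Theorem 1. ∎

### B. Proof of Theorem 2

If $K<k$, every association has $\|\mathbf V\|_k=K$. Otherwise let $X$ be the offline minimum, so that $X\ge k$. Set $B=\lceil4\mathbb E[X]/k\rceil$, which gives $kB\le5\mathbb E[X]$.

When $X\le kB$, only the $k$ largest loads of an optimal association can exceed $B$, and so $d_B\le kB$. Markov's inequality now gives (2). Since

$$\|\mathbf V\|_k\le kz+\sum_u(v_u-z)^+,$$

it suffices to achieve

$$\mathbb E\sum_u(v_u-z)^+=O(kB)\quad\text{for some }z=O(B\log m).\tag{6}$$

Apply Talagrand's inequality to the event in (2). Subadditivity gives $d_{2B}\le2kB+f$, and $\mathbb Ef\le\log(16/9)<1$. Hence

$$\mathbb E\,d_{2B}(A_1,\dots,A_K)\le3kB.\tag{7}$$

*The case $B\ge m$ or bounded $\Lambda$.* For each input, fix a maximum partial association of capacity $2B$. Let an arriving user sample the outcome of a uniformly chosen user in this association, conditioned on having the same coverage set. If the outcome is "left out", it joins any cache it can reach.

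By (7), at most $3kB$ users get that outcome on average. The others give each cache a binomial load $Y$ of mean at most $2B$. Thus

$$\mathbb E(Y-3B-m)^+\le2^{-3B-m}\,\mathbb E2^Y\le1/\Lambda,$$

which proves (6) in this case.

*Poisson arrivals.* The policy of Section III does not use the realized number of arrivals, and loads only grow. Since $P(\mathrm{Poi}(K)\ge K)\ge1/2$, it suffices to prove (6) for Poisson arrivals.

Split these arrivals into two batches of at most $K$ users and a remainder. The remainder has mean $\mathbb E(\mathrm{Poi}(K)-2K)^+\le1/4$. By (7), the Poisson coverage sets satisfy $\mathbb E\,d_{4B}\le7kB$.

*Rounds 1 and 2.* Round 1 places at most $2L_0$ users at a cache. By Lemmas 3 and 4, round 2 places at most $8q(5\log m+1)$, except on an event of probability at most $\Lambda^{-3}$. By Cauchy–Schwarz, that event contributes at most $\sqrt{(K^2+K)\Lambda^{-3}}\le1$ to (6).

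*Round 3.* Let $Y(z)$ count the round-3 users who joined a cache already holding at least $z$ round-3 users. Let $S_z$ be the set of caches with final round-3 load at least $z$.

The counted users have coverage sets inside $S_z$, so $Y(z)\le4B|S_z|+d_{4B}$. For $z\ge4B$ we also have $Y(z-4B)\ge Y(z)+4B|S_z|$. Together these give $2Y(z)\le Y(z-4B)+d_{4B}$, and hence

$$Y(4Br)\le2^{-r}Y(0)+d_{4B}.$$

For $r=\lceil14\log\Delta\rceil$, Lemma 4 gives $\mathbb EY(4Br)\le8kB$. Adding the three rounds proves (6). ∎

### C. Proof of Lemma 1

First consider exactly $K$ users. For each input, fix a maximum partial association $\sigma$ of capacity $B$, and define

$$x_{Au}=\frac1K\sum_iP(\sigma(i)=u\mid A_i=A).$$

Then $K\sum_A\mu(A)x_{Au}\le B$ for every $u$. The *bands* of $A$ are the sets

$$\{u\in A:2^{-j}<x_{Au}\le2^{1-j}\},\qquad1\le j\le3m.$$

A band is *small* if it has at most $m^2$ elements, and *large* otherwise. The list consists of all small bands, $m^2$ independent uniform samples from each large band, and one fixed element of $A$. Its size is at most $3m^3+1\le m^4$.

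*Sampling errors.* Call a user *$S$-unlucky* if its list lies in $S$ although one of its large bands has less than three quarters of its elements in $S$. This has probability at most $(3/4)^{m^2}$, independently over users. The probability that some nonempty $S$ has at least $|S|$ unlucky users is therefore at most

$$\sum_{r\ge1}\big(\Lambda K(3/4)^{m^2}\big)^r\le\Lambda^{-2}.$$

*A bound for a fixed set $U$.* Call a band *$U$-heavy* if at least half of it lies in $U$. Its $x$-weight is then at most four times that of its part in $U$. So $\sigma$ sends on average at most $4B|U|$ users into $U$-heavy bands of theirs. It sends on average at most $K\Lambda2^{-3m}\le1/8$ users to caches outside their bands.

By (2) and Markov's inequality, the following hold together with probability at least $1/2$:

- at most $kB$ users are left out;
- no user is sent outside its bands;
- at most $32B|U|$ users are sent into $U$-heavy bands.

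Let $N_{S,U}$ count the users whose small bands all lie in $S$ and whose large bands are all $U$-heavy. On the above event, $N_{S,U}\le kB+B|S|+32B|U|$ for all $S$. By Talagrand's inequality, with probability at least $1-4\cdot2^{-y}$,

$$N_{S,U}\le2kB+2B|S|+64B|U|+y\quad\text{for all }S.\tag{8}$$

*Fingerprints.* A fingerprint $F$ is a set of pairs (user index, band index). Let $U_F$ be the union of the bands that it names. Condition on the named users, which fixes $U_F$, and apply (8) with those users replaced by fresh ones. This gives (8) for $U=U_F$, with the same probability and an extra term $|F|$.

There are at most $(3mK)^r\le\Lambda^{2r}$ fingerprints of size $r$. With $y=3m(|F|+1)$, the bound therefore holds for all fingerprints, except with probability at most $8\Lambda^{-3}$.

*Conclusion.* Fix a nonempty $S$, and consider the users whose lists lie in $S$ and who are not $S$-unlucky. Start with $F=\emptyset$. While one of them has a large band that is not $U_F$-heavy, add that band to $F$.

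Each added band has at least a quarter of its elements in $S\setminus U_F$. At the end, $|U_F|\le4|S|$ and $|F|\le4|S|/m^2$, and all these users are counted by $N_{S,U_F}$. Outside the two exceptional events, the number of lists inside any $S$ is thus at most

$$260B|S|+2kB+3m.$$

The $K$ lists therefore satisfy $\mathbb E\,d_{260B}\le2kB+3m+1$. Splitting the Poisson arrivals into two batches and a remainder, as in Appendix B, gives $\mathbb E\,d_Q\le4kB+6m+3\le13km$. ∎

### D. Proof of Lemma 2

Two $(r,H)$-blocks on $S_1$ and $S_2$ yield one on $S_1\cup S_2$. Indeed, keep the first block, and add the users that the second associates to $S_2\setminus S_1$. Their lists are not inside $S_1\cup H$, so they are new.

Hence the set $S^*$ of $(2Q,H)$-saturated caches outside $H$ satisfies

$$2Q|S^*|\le\omega[S^*\cup H]\le Q|S^*|+Q|H|+d_Q(\omega).$$

If $|H|\le n_s$ with $s\le J$, Lemma 1 gives

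$$\sum_uP\big(u\text{ is }(2Q,H)\text{-saturated}\big)\le2n_s+km\le m^2n_s.\tag{9}$$

Keep $H_0=[\Lambda]$, and define a map on families $(H_1,\dots,H_J)$, not necessarily nested. The new set $H_c'$ consists of the caches $u$ satisfying either condition below.

- For some $0\le b<c$, we have $\nu\{e:u\in e\subseteq H_b\}>\Delta^{2(c-b)}$.
- For some $c<s\le J$, the cache $u$ is $(2Q,H_s)$-saturated with probability greater than $\Delta^{-(s-c)/2}$.

The map is monotone under inclusion. If $|H_c|\le n_c$ for all $c$, then (3), (9) and the bound on list sizes give

$$|H_c'|\le\sum_{b<c}m^6n_b\Delta^{-2(c-b)}+\sum_{s>c}m^2n_s\Delta^{(s-c)/2}\le\Big(\frac{2m^6}{\Delta}+\frac{2m^2}{\sqrt\Delta}\Big)n_c\le n_c.$$

Iteration from the empty family thus reaches a fixed point with $|H_c|\le n_c$. It is nested, because each cache of $H_{c+1}$ is $(2Q,H_{c+1})$-saturated with probability one.

A cache of height $a<J$ is not in $H_{a+1}$. This gives (H1), and (H2) for $r=1$. A $(2rQ,H_s)$-block splits into $r$ blocks with parameter $2Q$, on the same caches and with disjoint users. The BK inequality then gives (H2) for all $r$.

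For (H3), take a maximum partial association of the base-$b$ users to their listed caches outside $H_{b+2}$, with capacity $2Q$. If a user is left out, the caches reachable from it by alternating paths, with their users, form a $(2Q,H_{b+2})$-block. This block contains its anchor and does not use the user itself.

By Mecke's formula and (H2), at least $\nu_e/2$ users with list $e$ are associated on average. Let $y_{eu}$ be the expected number associated to $u$, so that $\sum_ey_{eu}\le2Q$. Drawing the first choice with probability proportional to $y_{eu}$ proves (H3). ∎

### E. Proof of Lemma 3

For a round-2 user $i$, let $b_i,c_i,w_i,s_i$ be the values computed on its arrival. Call $(w_i,s_i)$ its *class*, and $e_i\setminus H_{s_i}$ its *allowed set*. The definitions give

$$s_i-2w_i\le b_i<s_i-w_i,\qquad s_i<c_i<s_i+7w_i.$$

Each allowed cache $u$ satisfies

$$s_i-2w_i\le\eta(u)<s_i,\qquad 2w_i<c_i-\eta(u)<8w_i.\tag{10}$$

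*Each class can be associated within its allowed sets with capacity $q$.* Suppose not, and let $i$ be the first user at which this fails for a class $(w,s)$. Alternating paths from $i$ give a $(q,H_s)$-block of earlier users of that class. They are connected to $i$ through shared caches of height below $s$.

By monotonicity, all these users have ceiling above $s$ in the sweep made when $i$ arrives. After stage $s-1$ they therefore lie in one active cluster with $i$. The block keeps this cluster active through stage $\min\{s+7w,J\}>c_i$, a contradiction.

Fix such an association for each class, and let $\pi(i)$ be the cache it gives to user $i$. By (10), a cache is allowed in at most two classes with a given $w$. It is thus the image of at most $2q$ users with that $w$.

*Widths are almost monotone in time.* Suppose $u$ is allowed for $i$, and an earlier round-2 user $j$ joined $u$. In the sweep made when $i$ arrives, both are active when $u$ is examined, so they have equal ceilings. Monotonicity gives $c_i\ge c_j$. By (10), $2w_j<8w_i$, and hence

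$$w_j\le2w_i.\tag{11}$$

*Halving.* Users with a common allowed cache lie in the same final cluster. Fix one such cluster and give user $i$ weight $1/w_i\in[1/m,1]$. Number the round-2 users of each cache in order of arrival. Let $R(z)$ be the total weight of the cluster's round-2 users in positions above $z$.

Take $z\ge8q$ and a user $i$ counted by $R(z)$. Since $i$ chose greedily, the cache $u=\pi(i)$ already held at least $z$ round-2 users. Let $W_u$ be the largest $w_j$ among the first $z$ of them. By (11), $w_i\ge W_u/2$. The counted users with image $u$ therefore have total weight at most

$$\sum_{w\ge W_u/2}\frac{2q}{w}\le\frac{8q}{W_u},$$

where $w$ runs over powers of two.

The users in positions $z-8q+1,\dots,z$ at $u$ belong to the cluster and have total weight at least $8q/W_u$. Summing over $u$ gives $R(z)\le R(z-8q)-R(z)$. Thus $R(8qr)\le2^{-r}m^4$. For $r=\lfloor5\log m\rfloor+1$, this is less than $1/m$, so $R(8qr)=0$. ∎

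### F. Proof of Lemma 4

**1) A comparison family.** For $\rho\in\{p/2,p\}$, define $\xi_\rho$ as follows. Draw a fresh Poisson family $\omega$, with its sites. Independently for each site, keep all its users with probability $\rho$, and none otherwise. The kept users of a site form a piece. Finally, delete every piece with more than $m^2$ users.

In the policy, a site of mean $\theta\le4Q$ has exactly $r\ge1$ overflow users with probability

$$P(\mathrm{Poi}(\theta)=L_0+r)\le\frac{\theta^{L_0}}{L_0!}P(\mathrm{Poi}(\theta)=r)\le\frac p2P(\mathrm{Poi}(\theta)=r).$$

Given $r$, their lists are i.i.d., and different sites are independent. We can therefore couple the overflow users to be a subfamily of $\xi_{p/2}$, unless some site has more than $m^2$ users. This exception has probability at most $2\Lambda2^{-m^2}$. By monotonicity, it suffices to study $\xi_{p/2}$.

**2) The truncated sweep.** For the analysis, permanently deactivate a cluster as soon as it has more than $m^2$ pieces. An active cluster then lists at most $m^8$ caches. A cache is *touched* if an active cluster lists it when it is examined.

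We use a separation property. Take two families on disjoint sets of sites and sweep them separately. Until they first touch a common cache, the sweep of their union is the union of their sweeps. At that cache, clusters from the two families merge. This holds because deactivation depends only on a cluster's own users.

**3) Two estimates.** Number the examined caches $u_1,u_2,\dots$ in order. A cluster *meets* a $c$-witness if it shares a user with a $c$-witness of the whole family.

Fix a site of base $b$ and a list that it can receive. Let $P_j$ be the law of $\xi_\rho$ when a user $j$ with this site and list is added to $\omega$, and this site is forced to be kept. Events about the cluster of $j$ are taken to be false if its piece is deleted.

We prove the following for the truncated sweep, by induction on $\tau$.

**(A$_\tau$)** If $\max\{b,\eta(u_1),\dots,\eta(u_\tau)\}\le c\le J$, then

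$$P_j(\text{after }\tau\text{ examinations, the cluster of }j\text{ meets a }c\text{-witness})\le2\Delta^{12-3(c-b)}.$$

**(B$_\tau$)** If $a=\eta(u_\tau)\le c\le J$, then

$$P(\text{just before }u_\tau\text{ is examined, an active cluster listing it meets a }c\text{-witness})\le\Delta^{-1-3(c-a)}.$$

A cluster that is active during step 2 of stage $a$ contains an $a$-witness. So (B$_\tau$) implies

$$P(u_\tau\text{ is touched})\le1/\Delta.\tag{12}$$

*Proof of (B$_\tau$) from (A$_{\tau-1}$).* Sum over the users who list $u_\tau$. By Mecke's formula and (H1), the probability is at most

$$p\sum_{b\le a}\Delta^{2(a+1-b)}\cdot2\Delta^{12-3(c-b)}\le4p\Delta^{14-3(c-a)}=\Delta^{-1-3(c-a)}.$$

*Proof of (A$_\tau$) from the earlier statements and (B$_\tau$).* There are two ways for the cluster to meet a witness. For $\tau=0$, only the first occurs.

First, the piece of $j$ may itself meet a $c$-witness. We claim that this has probability at most $\Delta^{12-3(c-b)}$. The claim is trivial for $c\le b+4$.

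For $c>b+4$, some user of the piece belongs to a block witness with parameters $(w,s)$. Here $s$ is determined by $b$ and $w$. Moreover $s-b-1\ge w$ and $c\le s+7w\le b+9w$. The anchor of this user is $(q,H_s)$-saturated, and it remains $(144Q,H_s)$-saturated after this user and $j$ are removed. Mecke's formula and (H2), with $r=72$, bound the probability by

$$(1+4Q)\sum_{w\ge(c-b)/9}\Delta^{-36w}\le2(1+4Q)\Delta^{-4(c-b)}.$$

This proves the claim.

Second, the cluster of $j$ may first meet a $c$-witness through a merger at some $u_i$ with $i\le\tau$. Condition on its value $\Gamma$ just before that examination, including its sites and their contents, where $\Gamma$ is active and lists $u_i$.

By separation, the remaining family has the law of $\xi_\rho$ conditioned on two events:

- the sites of $\Gamma$ are empty;
- no cache touched before $u_i$ in the sweep of $\Gamma$ alone is touched.

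By (12), these events hold together with probability at least $1-pm^2-m^8/\Delta\ge1/2$.

In the case under consideration, $\Gamma$ meets no $c$-witness. The witness met at the merger therefore lies entirely in the remaining family, which then satisfies the event in (B$_i$). Its conditional probability is at most $2\Delta^{-1-3(c-a)}$, where $a=\eta(u_i)$.

While active, the cluster of $j$ touches at most $m^8$ caches. It touches a cache of height $a$ only if $a\ge b$ and it contained an $a$-witness at the start of stage $a$. By an earlier instance of (A), the latter has probability at most $2\Delta^{12-3(a-b)}$. Summing over at most $m$ heights, the second case has probability at most

$$\sum_a m^8\cdot2\Delta^{12-3(a-b)}\cdot2\Delta^{-1-3(c-a)}\le\frac{4m^9}{\Delta}\,\Delta^{12-3(c-b)}\le\Delta^{12-3(c-b)}.$$

Adding the two cases completes the induction.

**4) Cluster sizes.** Call a family $\Gamma$ of pieces on distinct sites *critical* if it has more than $m^2$ and at most $2m^2$ pieces, and its own truncated sweep ends with one cluster. Say that $\Gamma$ is *present* if its sites have exactly the specified contents.

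A critical family lists at most $2m^8$ caches. Given that it is present in $\xi_p$, the other pieces, swept alone, touch none of these caches with probability at least

$$1-2pm^2-2m^8/\Delta\ge1/2,$$

by (12). In that case $\Gamma$ is a final cluster. There are at most $2\Lambda$ final clusters, so

$$\sum_{\Gamma\text{ critical}}P(\Gamma\text{ is present in }\xi_p)\le4\Lambda.$$

Passing from $p$ to $p/2$ halves the probability of each piece. Hence $\xi_{p/2}$ contains a critical family with probability at most $4\Lambda2^{-m^2}$.

Suppose a merger produces more than $m^2$ pieces for the first time. Each merging cluster has at most $m^2$ pieces, so some union of them has more than $m^2$ and at most $2m^2$. By separation, that union is critical.

Thus, with probability at least $1-6\Lambda2^{-m^2}\ge1-\Lambda^{-3}$, the coupling succeeds and truncation never occurs. All clusters then have at most $m^4$ users.

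**5) Round 3.** By (3), the expected number of users of base at least $J-1$ is at most $m^2\Delta^2k$.

On the event just described, every other round-3 user ends in a cluster of $\xi_{p/2}$ that contains a $J$-witness. By (3) and (A), the expected number of these users is at most

$$\sum_{b\le J}m^2n_b\cdot2\Delta^{12-3(J-b)}\le4m^2\Delta^{13}k.$$

The exceptional event contributes at most 1, by Cauchy–Schwarz. The total is at most $\Delta^{14}k$. ∎

### G. Proof of Theorem 3

Put $n=\lfloor\Lambda/2\rfloor$, $R=\lfloor\frac18\log m\rfloor$ and $\epsilon_j=m^{-10\cdot4^j}$. Take $n$ *private* caches and disjoint pools $P_1,\dots,P_R$ of other caches, with $|P_j|=\lceil n\epsilon_j^{2B}\rceil$. Since $B\le\sqrt m$ and $4^R\le m^{1/4}$, we have $n\epsilon_R^{2B}\ge\sqrt n$ for large $\Lambda$.

A user of type $(u,j)$, with $u$ private and $j\le R$, has coverage set $\{u\}\cup P_j$. This type has probability proportional to $\epsilon_j$. Let $K=R\lceil n\sum_{j\le R}\epsilon_j/R\rceil$. The expected number of users of type $(u,j)$ then lies in $[\epsilon_j,2\epsilon_j]$.

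*Offline.* Each private cache keeps up to $4B$ of its users, preferring larger $j$. The others are spread evenly over their pools.

A user of type $(u,j)$ is displaced only if $4B$ other users have types $(u,j')$ with $j'\ge j$. This has probability at most $(4\epsilon_j)^{4B}\le\epsilon_j^{2B}$. Pool $P_j$ therefore receives at most $2\epsilon_j|P_j|$ users on average, and

$$\mathbb E[l_1]\le4B+1+2\sum_j\epsilon_j\le6B.$$

*Online.* Divide the arrivals into $R$ equal consecutive batches, and let $S_0$ be the set of private caches. Let $S_j'$ consist of those $u\in S_{j-1}$ for which at least $B$ users of type $(u,j)$ arrive in batch $j$. Let $S_j\subseteq S_j'$ consist of those that are given all these users.

Conditioned on the earlier batches, each $u\in S_{j-1}$ enters $S_j'$ with probability at least

$$\tfrac12\big(\epsilon_j/(RB)\big)^B\ge\epsilon_j^{1.1B}.$$

These events are negatively correlated, since multinomial counts are negatively associated [21]. If $|S_{j-1}|\ge n\epsilon_j^{0.4B}$, Chebyshev's inequality gives $|S_j'|\ge\frac12n\epsilon_j^{1.5B}$, except with probability at most $4/\sqrt n$.

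Suppose none of these exceptions occurs and $l_1<BR$. Then $P_j$ receives at most $BR|P_j|$ users, so inductively

$$|S_j|\ge\tfrac12n\epsilon_j^{1.5B}-2BRn\epsilon_j^{2B}\ge n\epsilon_j^{1.6B}=n\epsilon_{j+1}^{0.4B}.$$

Thus $S_R$ is nonempty. Its caches have load at least $BR$, a contradiction.

Hence $l_1\ge BR$ with probability at least $1-4R/\sqrt n$, which gives the stated load bound. The delay bound follows from (4) and (5) with $k=1$. ∎

## References

[1] A. Malik, B. Serbetci, E. Parrinello, and P. Elia, "Fundamental limits of stochastic shared caches networks," arXiv:2005.13847.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] E. Parrinello, A. Ünsal, and P. Elia, "Fundamental limits of coded caching with multiple antennas, shared caches and uncoded prefetching," *IEEE Trans. Inf. Theory*, 2020.

[4] S. Jin, Y. Cui, H. Liu, and G. Caire, "A new order-optimal decentralized coded caching scheme with good performance in the finite file size regime," *IEEE Trans. Commun.*, 2019.

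[5] Y. Azar, A. Broder, A. Karlin, and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, 1999.

[6] P. Berenbrink, A. Czumaj, A. Steger, and B. Vöcking, "Balanced allocations: The heavily loaded case," *SIAM J. Comput.*, 2006.

[7] K. Kenthapadi and R. Panigrahy, "Balanced allocation on graphs," *SODA*, 2006.

[8] U. Wieder, "Balanced allocations with heterogenous bins," *SPAA*, 2007.

[9] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[10] S. Im, R. Kumar, S. Li, A. Petety, and M. Purohit, "Online load and graph balancing for random order inputs," *SPAA*, 2024.

[11] "Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals," arXiv:2612.50517.

[12] P. Raghavan and C. Thompson, "Randomized rounding," *Combinatorica*, 1987.

[13] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, "Online graph balancing and the power of two choices," arXiv:2604.04159.

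[14] J. Beck, "An algorithmic approach to the Lovász local lemma. I," *Random Struct. Algorithms*, 1991.

[15] V. Manshadi, S. Oveis Gharan, and A. Saberi, "Online stochastic matching: Online actions based on offline statistics," *Math. Oper. Res.*, 2012.

[16] D. Kleitman and K. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[17] M. Feldman, O. Svensson, and R. Zenklusen, "Online contention resolution schemes," *SODA*, 2016.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[19] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, 1985.

[20] J. van den Berg, "A note on disjoint-occurrence inequalities for marked Poisson point processes," *J. Appl. Probab.*, 1996.

[21] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.
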